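\documentclass[aps,pra,onecolumn,10pt,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}
\def\pb{{\bar p}}
\def\rb{{\bar\rho}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Confidence intervals on the average fidelity of independent quantum states\\ with an unknown target: qubits, and high-fidelity sources in any dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For $n$ independent quantum states that need not be identical, the largest eigenvalue $\pb$ of the average state is the average fidelity with the best pure target. The length $L$ of the first row obtained by weak Schur sampling is shown to obey an analogue of Hoeffding's 1956 bound on the number of successes in independent trials. In every finite dimension, if $\pb\leq p$, $p\geq 9/10$ and $k\geq np+2$, then $P(L\geq k)$ is at most the binomial probability of $k-1$ or more successes with parameter $p$. For confidence levels of at least $75\%$ and certified fidelities of at least $9/10$, not knowing the target, the dimension, or whether the states are identical therefore costs at most one success in the Clopper-Pearson bound. For qubits, identical states are shown to be exactly least favourable in the upper $5\%$ tail. This gives the Buehler-optimal interval based on $L$, for all values of $\pb$ and all confidence levels of at least $95\%$.
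\end{abstract}

\maketitle

\section{Introduction}

Let $\rho_1,\ldots,\rho_n$ be possibly distinct states on $\mathbb{C}^d$, $d\geq2$, prepared independently, so that their joint state is $\sigma=\rho_1\otimes\cdots\otimes\rho_n$. Testing each system against a pure target $\psi$ produces independent Bernoulli trials with parameters $\langle\psi|\rho_i|\psi\rangle$. Their number of successes is the observable $N_\psi=\sum_i|\psi\rangle\langle\psi|_i$. We write
\begin{equation}
b_p(k)=\binom nk p^k(1-p)^{n-k},\qquad B_p(k)=\sum_{j\geq k}b_p(j).
\end{equation}
If the average fidelity with $\psi$ is at most $p$, a theorem of Hoeffding~\cite{Hoeffding56} gives
\begin{equation}\label{eq:Hoeffding}
P(N_\psi\geq k)\leq B_p(k)\qquad\text{for } k\geq np+1.
\end{equation}
Agnew~\cite{Agnew74} derived a confidence interval from this theorem. Mattner and Tasto~\cite{Mattner15}, and Bancal and Sekatski~\cite{BS22}, found the interval that is optimal in the sense of Buehler~\cite{Buehler57}. At confidence level $1-\alpha\geq3/4$ and with $k\geq2$ successes, its endpoint is the Clopper-Pearson bound $I_\alpha^{-1}(k,n-k+1)$, i.e.~the solution $p$ of $B_p(k)=\alpha$. With a known target, a drifting source is thus certified as well as a stable one.

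The target is not always known: the mode of a photon may be uncharacterized, or a reference frame may be missing. The quantity of interest is then the average success probability of the best test,
\begin{equation}
\pb=\max_{\|\psi\|=1}\frac1n\sum_{i=1}^n\langle\psi|\rho_i|\psi\rangle=\|\rb\|,\qquad \rb=\frac1n\sum_{i=1}^n\rho_i .
\end{equation}
We look for statistics $\hat p$ such that
\begin{equation}\label{eq:CI}
P(\pb\geq\hat p)\geq1-\alpha
\end{equation}
for all product states. The counts $N_\psi$ do not commute, so $\psi$ cannot be chosen after the experiment. There is, however, a collective observable that plays the role of their maximum. Weak Schur sampling measures the permutation symmetry of the $n$ systems and returns a partition $\lambda$ of $n$~\cite{Alicki88,Keyl01}. Its first row $L=\lambda_1$ commutes with every $N_\psi$ and satisfies
\begin{equation}\label{eq:LN}
L\geq N_\psi\qquad\text{for all }\psi,
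\end{equation}
see Appendix~\ref{app}. For qubits, $L-n/2$ is the total spin. To obtain Eq.~\eqref{eq:CI} from $L$, we need a counterpart of Eq.~\eqref{eq:Hoeffding}.

For identical states, $L$ is well understood. Its law is that of the longest nondecreasing subsequence of a random word. This leads to concentration inequalities, which are used for instance to estimate the min-entropy~\cite{Wang26}. The coupling theorem of O'Donnell and Wright~\cite{OW16} shows that, for identical states with given $\pb\geq1/2$, qubits have the heaviest upper tail. This classical description is lost when the $\rho_i$ do not commute. The average of non-identical states has been studied recently in hypothesis testing~\cite{DePalma25} and in tomography~\cite{Zambrano26}, with guarantees on the scaling of the sample complexity. To our knowledge, no comparison with the binomial tail such as Eq.~\eqref{eq:Hoeffding} is known for $L$ in this setting.

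Our main result, Theorem~\ref{thm:main}, provides one. In any dimension, if $\pb\leq p$, $p\geq9/10$ and $np+2\leq k\leq n$, then
\begin{equation}\label{eq:main}
P(L\geq k)\ \leq\ G_p(k):=B_p(k)+9\,\frac{n-k+1}{n}\,b_p(k-1)\ \leq\ B_p(k-1).
\end{equation}
The correction to $B_p(k)$ is a fraction of a single binomial term, and a correction of this order is necessary. It follows that for $\alpha\leq1/4$ the simple statistic
\begin{equation}\label{eq:simple}
\hat p^{1}=I_\alpha^{-1}(L-1,n-L+2),
\end{equation}
replaced by $0$ when $L=1$ or when its value is below $9/10$, satisfies Eq.~\eqref{eq:CI}. This is the expression used for Bernoulli trials in~\cite{Munich21}, with $L$ in place of the number of successes.

For qubits we determine the worst case exactly and without restriction on $\pb$. Theorem~\ref{thm:qubit} states that identical states maximize $P(L\geq k)$ for a given average whenever $B_\pb(k)\leq1/20$. This yields the Buehler-optimal interval for $\alpha\leq1/20$.

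\section{Preliminaries on Bernoulli trials}

We use the following known facts about the number $X$ of successes in $n$ independent trials with mean $nx$.
\begin{itemize}
\item[(B1)] If $k\geq nx+1$, then $P(X\geq k)\leq B_x(k)$ (Theorem 4 of~\cite{Hoeffding56}).
\item[(B2)] For fixed $x$, the expectation of any function of $X$ has a maximizer in which all parameters other than $0$ and $1$ are equal (Corollary 2.1 of~\cite{Hoeffding56}).
\item[(B3)] $B_{(k-1)/n}(k)\geq1/4$ for $2\leq k\leq n$~\cite{Mattner15,BS22}.
\item[(B4)] Every mode of $X$ is at distance less than $1$ from $nx$~\cite{Darroch64}.
\item[(B5)] If all parameters lie in $(0,1)$, then $jP(X=j)/P(X=j-1)$ is decreasing in $j=1,\ldots,n$ and strictly increasing in each parameter. Both properties follow from Newton's inequalities.
\end{itemize}

In this section and the next one we assume
\begin{equation}\label{eq:assume}
p\geq 9/10,\qquad np+2\leq k\leq n,
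\end{equation}
and set $l=n-k$, $\nu=n(1-p)$ and $\gamma=3\nu$. Then $l+2\leq\nu\leq n/10$. In particular, $n\geq20$ and $l\leq k/9$.

It is convenient to count failures and to allow them to be thinned. Given $f_1,\ldots,f_n\in[0,1]$ and $t\in(0,1]$, let $F_t$ be a sum of independent Bernoulli variables with parameters $tf_i$. We denote its law by $\pi_t(j)=P(F_t=j)$, and the law of the sum without its $i$th term by $\pi_t^{(i)}$. Counting failures and successes gives
\begin{equation}\label{eq:euler}
\sum_i tf_i\,\pi^{(i)}_t(j)=(j+1)\pi_t(j+1),\qquad \sum_i(1-tf_i)\,\pi_t^{(i)}(j)=(n-j)\pi_t(j).
\end{equation}
The first identity implies
\begin{equation}\label{eq:deriv}
t\frac{d}{dt}P(F_t\leq j)=-(j+1)\pi_t(j+1).
\end{equation}
The next lemma shows that Hoeffding's bound survives thinning, provided a factor $t^\gamma$ is included.

\begin{lemma}\label{lem:thin}
If $\sum_if_i\geq\nu$ and $0\leq j\leq\nu-1$, then $t^\gamma P(F_t\leq j)\leq B_p(n-j)$ for all $t\in(0,1]$.
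\end{lemma}
\begin{proof}
Decreasing the $f_i$ increases $g(t)=P(F_t\leq j)$, so we may assume $\sum_if_i=\nu$. Let $\beta(t)$ be the value of $g(t)$ when all $f_i$ equal $1-p$. By Eq.~\eqref{eq:deriv}, and bounding $\beta(t)$ from below by its last binomial term,
\begin{equation}
-\frac{t\beta'(t)}{\beta(t)}\leq(n-j)\frac{t(1-p)}{1-t(1-p)}\leq\gamma .
\end{equation}
Hence $t^\gamma\beta(t)\leq\beta(1)=B_p(n-j)$. For $t\geq t_1=(j+1)/\nu$, (B1) gives $g(t)\leq\beta(t)$, and the claim follows.

Wherever $g\geq1/4$, Eq.~\eqref{eq:deriv} gives $-tg'/g\leq(j+1)(1-g)/g\leq\gamma$. The function $t^\gamma\max\{g(t),1/4\}$ is therefore nondecreasing. Since $\beta(t_1)\geq1/4$ by (B3), we find for $t<t_1$ that
\begin{equation}
t^\gamma g(t)\leq t_1^\gamma\max\{g(t_1),1/4\}\leq t_1^\gamma\beta(t_1)\leq B_p(n-j).
\end{equation}
\end{proof}

\section{Bound on the cumulative distribution in any dimension}

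We compare $L$ with $N_\psi$ for a suitable $\psi$. The leading eigenvector of $\rb$ is the obvious candidate. However, conditioning on a large count gives different weights to different states, so that their off-diagonal parts no longer cancel. We therefore first derive a bound that holds for every $\psi$, and then choose $\psi$ self-consistently.

Let $Q=\id-|\psi\rangle\langle\psi|$. For $I\subseteq\{1,\ldots,n\}$, let $\Sym_I$ be the projector on the symmetric subspace of the systems in $I$. The operator
\begin{equation}
Z=\sum_{|I|=k}\Sym_I\otimes\, Q^{\otimes I^c}
\end{equation}
is positive semidefinite. It commutes with $N_\psi$ and with all permutations, hence with $L$.

\begin{lemma}\label{lem:Z}
Let $0\leq m\leq k$. On the subspace where $N_\psi=k-m$ and $L\geq k$,
\begin{equation}\label{eq:Z}
Z\geq\binom{\max\{m,k-l\}}{m}\bigg/\binom km\geq\left(\frac23\right)^m .
\end{equation}
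\end{lemma}
\begin{proof}
Choose an orthonormal basis with $|1\rangle=\psi$ and let $E_{xy}=\sum_i|x\rangle\langle y|_i$. For a vector $\Psi$ with $N_\psi=k-m$, we claim that
\begin{equation}\label{eq:Y}
\langle\Psi|Y_m|\Psi\rangle:=\sum_{j_1,\ldots,j_m\geq2}\|E_{1j_1}\cdots E_{1j_m}\Psi\|^2=m!^2\binom km\langle\Psi|Z|\Psi\rangle .
\end{equation}
Indeed, consider the basis word with ones on a $k$-set $I$ and a word $\eta$ without ones on $I^c$. Its amplitude in $E_{1j_1}\cdots E_{1j_m}\Psi$ is a sum over the $m!\binom km$ placements of $j_1,\ldots,j_m$ in $I$. This sum equals $m!\binom km\langle \xi,\eta|\Sym_I|\Psi\rangle$, where $\xi$ is any word on $I$ made of these $m$ letters and $k-m$ ones. Such a word is specified by the tuple $(j_1,\ldots,j_m)$ and one of $\binom km$ sets of positions. Summing the squared amplitudes gives Eq.~\eqref{eq:Y}.

We now use the decomposition of Appendix~\ref{app}. The operator $Y_m$ commutes with $U(d-1)$, so it acts as a scalar $y_m(\mu)$ on each $V_{\lambda\mu}$. Fix $\lambda$ and a unit vector $\chi\in V_{\lambda\mu}$. The operators $E_{1j}$, $j\geq2$, span the dual of the defining representation of $U(d-1)$. Therefore $E_{1j}\chi$ lies in the sum of the spaces $V_{\lambda,\mu-e_a}$, where $a$ ranges over the rows for which $\mu-e_a$ interlaces $\lambda$. Let $C_a(\mu)$ be the squared norm of its component in $V_{\lambda,\mu-e_a}$, summed over $j\geq2$. Then $y_0=1$ and
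\begin{equation}\label{eq:rec}
y_m(\mu)=\sum_aC_a(\mu)\,y_{m-1}(\mu-e_a).
\end{equation}
These coefficients obey the sum rule
\begin{equation}\label{eq:secular}
\sum_a\frac{C_a(\mu)}{\lambda_1-\mu_a+a}=\lambda_1-s,\qquad s=n-|\mu|.
\end{equation}
This is a form of the characteristic identities of $U(d)$~\cite{Gould81}, and we include a derivation.

The operator $\Omega=\sum_{x,y}E_{xy}\otimes|y\rangle\langle x|$ on $V_\lambda\otimes\mathbb{C}^d$ commutes with $U(d-1)$. It thus acts as a Hermitian matrix on the multiplicity space of the representation $\mu$. By (S2) and (S3), this representation occurs once in $V_{\lambda\mu}\otimes\psi$, once in each $V_{\lambda,\mu-e_a}\otimes\psi^\perp$, and nowhere else. We have
\begin{equation}
\Omega(\chi\otimes\psi)=s\,\chi\otimes\psi+\sum_{j\geq2}E_{1j}\chi\otimes|j\rangle .
\end{equation}
So the first diagonal entry of the matrix is $s$, and the other entries of its first column have squared moduli $C_a(\mu)$. The compression of $\Omega$ to $V_\lambda\otimes\psi^\perp$ is the analogous operator for $U(d-1)$. By (S3), the rest of the matrix is therefore diagonal, with entries $\mu_a-a<\lambda_1$. Finally, $\lambda_1$ is an eigenvalue of the matrix, because $\Omega=\lambda_1$ on $V_{\lambda+e_1}$ and $\mu$ interlaces $\lambda+e_1$. The vanishing of the corresponding Schur complement is Eq.~\eqref{eq:secular}.

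Now let $\lambda_1\geq k$ and $s=k-m$. Iterating Eq.~\eqref{eq:rec} expresses $y_m(\mu)$ as a sum over sequences of $m$ box removals. To the removal of the box in row $a$ and column $c$, associate the number $D=\lambda_1-c+a$. By Eq.~\eqref{eq:secular}, the products of the ratios $C/D$ along all sequences add up to
\begin{equation}
(\lambda_1-s)(\lambda_1-s-1)\cdots(\lambda_1-s-m+1)\geq m! .
\end{equation}
By interlacing, boxes removed from row $a$ have columns in $(\lambda_{a+1},\mu_a]$. These intervals are disjoint, so the removed boxes lie in distinct columns, all at most $\mu_1$. Along each sequence we thus have $\prod D\geq\prod_{i=1}^m(\lambda_1-\mu_1+i)$, and
\begin{equation}
y_m(\mu)\geq m!^2\binom{\lambda_1-\mu_1+m}{m}.
\end{equation}
Since $\mu_1\leq\lambda_1$ and $\mu_1\leq|\mu|=l+m$, this proves the first inequality in Eq.~\eqref{eq:Z}.

For the second one, $l\leq k/9$ and $8\,(9/8)^9<24<(3/2)^8$ give
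\begin{equation}
\binom kl\leq\left(\frac98\right)^k8^l\leq\left(\frac32\right)^{8k/9}\leq\left(\frac32\right)^{k-l}.
\end{equation}
If $m\leq k-l$, the product $\binom km/\binom{k-l}m=\prod_{i=0}^{m-1}\frac{k-i}{k-l-i}$ has nondecreasing factors. It is therefore at most $\binom kl^{m/(k-l)}\leq(3/2)^m$. If $m>k-l$, then $\binom km\leq\binom kl\leq(3/2)^m$.
\end{proof}

We now turn this operator bound into a classical one. Set $f_i=\tr(\rho_iQ)$, so that $n-N_\psi$ has the law of $F_1$, and define
\begin{equation}
H(c_1,\ldots,c_n)=\sum_{|I|=k}\ \prod_{i\in I}c_i\prod_{i\notin I}f_i .
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $\phi$ be a centred circular complex Gaussian vector with covariance $\Sigma=|\psi\rangle\langle\psi|+\frac32Q$. Then
\begin{equation}\label{eq:gauss}
P(L\geq k)\leq P(F_1\leq l-1)+\frac1{k!}\,\E\,H\big(\langle\phi|\rho_1|\phi\rangle,\ldots,\langle\phi|\rho_n|\phi\rangle\big).
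\end{equation}
\end{lemma}
\begin{proof}
The first term is $P(N_\psi>k)$. By Wick's formula (S4), the second one equals
\begin{equation}
\sum_{|I|=k}\tr\Big[\sigma\,\big(\Sigma^{\otimes I}\Sym_I\big)\otimes Q^{\otimes I^c}\Big]=\tr\Big[\sigma\,(3/2)^{k-N_\psi}Z\Big],
\end{equation}
which is at least $P(N_\psi\leq k\leq L)$ by Lemma~\ref{lem:Z}.
\end{proof}

For $k=n$ and pure states, the Gaussian average is a permanent. Bounding it through a weighted arithmetic-geometric mean inequality is then a known technique, see~\cite{Anari17,Yuan22}. For general $k$, the weights and the vector $\psi$ depend on each other. The following lemma chooses them together.

\begin{lemma}\label{lem:fix}
Assume that all $\rho_i$ have full rank and that $0.88\leq\pb\leq p$. There exist a unit vector $\psi$ and $t\in(0,1]$ such that, with $f_i=1-\langle\psi|\rho_i|\psi\rangle$ and $w_i=\pi_t^{(i)}(l)/\pi_t(l)$:
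\begin{itemize}
\item[(i)] the ratio $r(t)=(l+1)\pi_t(l+1)/\pi_t(l)$ is at most $l+1+\gamma$, with equality if $t<1$;
\item[(ii)] $\psi$ is an eigenvector of $M=\sum_iw_i\rho_i$, with eigenvalue at least $0.88\,n$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider the compact convex set
\begin{equation}
W=\Big\{w\in\mathbb{R}^n:\ w_i\geq1\text{ for all }i,\ \sum_iw_i\leq n+1+\gamma\Big\},
\end{equation}
and note that $n+1+\gamma\leq1.35\,n$. For $w\in W$ we have $\sum_iw_i\rho_i\geq n\rb$. The largest eigenvalue of this matrix is thus at least $0.88\,n$, which exceeds half of its trace. This eigenvalue is simple, and its projector $|\psi\rangle\langle\psi|$ depends continuously on $w$. So do the numbers $f_i\in(0,1)$.

By (B5), $r(t)$ is strictly increasing, and it tends to $0$ with $t$. Let $t$ be the largest number in $(0,1]$ with $r(t)\leq l+1+\gamma$. It satisfies (i) and depends continuously on $w$. The formula $w_i'=\pi_t^{(i)}(l)/\pi_t(l)$ therefore defines a continuous map $w\mapsto w'$ on $W$.

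Let us check that $w'\in W$. By Eq.~\eqref{eq:euler}, $\sum_iw'_i=k+r(t)\leq n+1+\gamma$. Next, $\pi_t(l+1)\geq\pi_t(l)$. For $t<1$ this follows from (i). For $t=1$ it follows from (B4) and unimodality, because $\sum_if_i\geq\nu\geq l+2$. Recall that
\begin{equation}\label{eq:pascal}
\pi_t(j)=(1-tf_i)\,\pi^{(i)}_t(j)+tf_i\,\pi_t^{(i)}(j-1).
\end{equation}
If we had $\pi_t^{(i)}(l)<\pi_t^{(i)}(l-1)$, then (B5) would give $\pi_t^{(i)}(l+1)<\pi_t^{(i)}(l)$, and Eq.~\eqref{eq:pascal} would give $\pi_t(l+1)<\pi_t(l)$. Hence $\pi_t^{(i)}(l)\geq\pi_t^{(i)}(l-1)$, which by Eq.~\eqref{eq:pascal} means that $w_i'\geq1$.

By Brouwer's theorem the map has a fixed point, and (ii) holds there.
\end{proof}

Lemma~\ref{lem:fix} requires $\pb$ to be large. We now show that sources with small $\pb$ are never the worst ones.

\begin{lemma}\label{lem:red}
Let $\sigma$ maximize $P(L\geq k)$ over the product states on $(\mathbb{C}^d)^{\otimes n}$ with $\pb\leq p$. If the maximum is positive, then $\sigma$ has $\pb>0.88$.
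\end{lemma}
\begin{proof}
We may assume $\pb<p$, so that $\sigma$ is an unconstrained local maximizer. Let $\Pi$ be the projector on $L\geq k$ and $\omega=\Pi\sigma\Pi/\tr(\Pi\sigma)$. For a Hermitian matrix $O$, replace each $\rho_i$ by the normalized state proportional to $e^{\theta O/2}\rho_ie^{\theta O/2}$. Since $\hat O=\sum_iO_i$ commutes with $\Pi$, the probability of $L\geq k$ becomes
\begin{equation}
\tr(\Pi\sigma)\,\frac{\tr(\omega\, e^{\theta\hat O})}{\tr(\sigma\, e^{\theta\hat O})}.
\end{equation}
This has a local maximum at $\theta=0$. Hence $\tr(\omega\hat O)=\tr(\sigma\hat O)$ and $\tr(\omega\hat O^2)\leq\tr(\sigma\hat O^2)$.

The sum of $\hat O^2$ over an orthonormal basis of Hermitian matrices is $nd+T$, where $T$ is the sum of the swaps over all ordered pairs $i\neq j$. So $\tr(\omega T)\leq\tr(\sigma T)$. A diagram with $\lambda_1\geq k$ is obtained from a row of length $k$ by adding $l$ boxes, the $i$th of which has content at least $-i$. By (S1),
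\begin{equation}
\tr(\omega T)\geq k(k-1)-l(l+1)=n(n-1-2l).
\end{equation}
On the other hand, $\tr(\sigma T)=n^2\tr\rb^2-\sum_i\tr\rho_i^2\leq n(n-1)\tr\rb^2$ by convexity. Therefore $\tr\rb^2\geq1-2l/(n-1)\geq0.8$. As $\tr\rb^2$ is at most $\pb$ and at most $\pb^2+(1-\pb)^2$, this forces $\pb>0.88$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\rho_1,\ldots,\rho_n$ be independent states of any finite dimension with $\pb\leq p$, where $p\geq9/10$. For every integer $k$ with $np+2\leq k\leq n$,
\begin{equation}
P(L\geq k)\leq G_p(k)\leq B_p(k-1),
\end{equation}
with $G_p(k)$ as defined in Eq.~\eqref{eq:main}.
\end{theorem}
\begin{proof}
By compactness and Lemma~\ref{lem:red}, it suffices to treat the case $\pb>0.88$. Mixing each state with a small amount of $\id/d$ preserves $0.88<\pb\leq p$. By continuity we may thus assume that all states have full rank.

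Take $\psi$, $t$, $w$ and $M$ from Lemma~\ref{lem:fix}, and set $u=\langle\psi|M|\psi\rangle$ and $v=\tr(MQ)=\sum_iw_if_i$. By Eq.~\eqref{eq:euler},
\begin{equation}\label{eq:uv}
tv=r(t),\qquad u+v=k+r(t),\qquad\text{hence}\quad u=k-(1-t)v .
\end{equation}
Since $u\geq0.88\,n$ and $u+v\leq1.35\,n$, we have $v\leq0.47\,n$ and
\begin{equation}\label{eq:gap}
u-\tfrac32v\geq0.175\,n>n/6 .
\end{equation}

We start with the second term of Eq.~\eqref{eq:gauss}. Up to a positive rescaling of its variables and of its value, $H$ is the $k$th elementary symmetric polynomial. Its $k$th root is therefore concave on the nonnegative orthant~\cite{Marcus57}, and homogeneous of degree one. At the point $c_i=1-tf_i$ we have $H=t^{-l}\pi_t(l)$ and $\partial_iH=w_iH$. Bounding $H^{1/k}$ by its tangent plane at this point gives
\begin{equation}
H(c)\leq t^{-l}\pi_t(l)\Big(\frac1k\sum_iw_ic_i\Big)^k\qquad\text{for all }c\geq0 .
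\end{equation}
For $c_i=\langle\phi|\rho_i|\phi\rangle$, the sum is $\langle\phi|M|\phi\rangle$. By (S4), $\E\langle\phi|M|\phi\rangle^k/k!$ is the complete homogeneous symmetric polynomial of degree $k$ in the eigenvalues of $\Sigma M$. Because $\psi$ is an eigenvector of $M$, one of these eigenvalues is $u$, and the others are nonnegative with sum $\frac32v$. The polynomial is thus at most $\sum_{m=0}^ku^{k-m}(\frac32v)^m$, whatever the dimension. We obtain
\begin{equation}
\frac1{k!}\E H\leq t^{-l}\Big(\frac uk\Big)^k\,\pi_t(l)\left(1+\frac{\frac32v}{u-\frac32v}\right).
\end{equation}
The prefactor satisfies $t^{-l}(u/k)^k\leq t^{\gamma+1}$. For $t=1$ this holds because $u=k$. For $t<1$, Eq.~\eqref{eq:uv}, condition (i) and $e^{-(1-t)/t}\leq t$ give
\begin{equation}
(u/k)^k\leq e^{-(1-t)v}=e^{-(l+1+\gamma)(1-t)/t}\leq t^{l+1+\gamma}.
\end{equation}
Using $tv\,\pi_t(l)=(l+1)\pi_t(l+1)$ and Eq.~\eqref{eq:gap}, we arrive at
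\begin{equation}\label{eq:second}
\frac1{k!}\E H\leq t^\gamma\big(\pi_t(l)+\kappa\,\pi_t(l+1)\big),\qquad\kappa=\frac{9(l+1)}n<1 .
\end{equation}

For the first term of Eq.~\eqref{eq:gauss}, we claim that
\begin{equation}\label{eq:first}
P(F_1\leq l-1)\leq t^\gamma P(F_t\leq l-1).
\end{equation}
This is trivial if $t=1$ or $l=0$. Otherwise, $r(s)\geq l+1+\gamma$ for all $s\in[t,1]$. By (B5), $\pi_s(j-1)/\pi_s(j)\leq l/(l+1+\gamma)$ for $1\leq j\leq l$. Summing a geometric series gives $(\gamma+1)P(F_s\leq l-1)\leq l\,\pi_s(l)$. By Eq.~\eqref{eq:deriv}, the function $s^\gamma P(F_s\leq l-1)$ is then nonincreasing on $[t,1]$, which proves the claim.

Combining Eqs.~\eqref{eq:gauss}, \eqref{eq:second} and~\eqref{eq:first}, we find
\begin{equation}
P(L\geq k)\leq(1-\kappa)\,t^\gamma P(F_t\leq l)+\kappa\,t^\gamma P(F_t\leq l+1).
\end{equation}
Since $\sum_if_i\geq n(1-\pb)\geq\nu\geq l+2$, Lemma~\ref{lem:thin} applies to both terms. The right-hand side is at most $(1-\kappa)B_p(k)+\kappa B_p(k-1)$, which equals $G_p(k)$ and does not exceed $B_p(k-1)$.
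\end{proof}

\section{An exact bound for qubits}

For $d=2$, the partition is determined by $L$, and the tail of $L$ can be written as an average of classical probabilities. Let $\psi$ be a uniformly random unit vector. By Schur's lemma, the average of the projector on $N_\psi=s$ is a scalar on each eigenspace of $L$. This scalar is $1/(2L-n+1)$ if $n-L\leq s\leq L$, and $0$ otherwise. For $k>n/2$ and any state, it follows that
\begin{equation}\label{eq:haar}
P(L\geq k)=\int d\psi\,\Big[(2k-n-1)\,P(N_\psi=k)+2\,P(N_\psi\geq k)\Big].
\end{equation}
This is an instance of the standard recovery of highest weights from weights by finite differences, see e.g.~\cite{Christandl14}.

Let $K_p(k)$ be the value of $P(L\geq k)$ for identical qubits with largest eigenvalue $p\geq1/2$. In this case $\langle\psi|\rb|\psi\rangle$ is uniform on $[1-p,p]$. The function $(2x-1)B_x(k)+(1-x)b_x(k)$ has derivative $(2k-n-1)b_x(k)+2B_x(k)$. Hence, for $k>n/2$,
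\begin{equation}\label{eq:K}
K_p(k)=B_p(k)+B_{1-p}(k)+\frac{(1-p)\,b_p(k)-p\,b_{1-p}(k)}{2p-1},
\end{equation}
extended by continuity to $p=1/2$. For $k\leq n/2$ we have $K_p(k)=1$.

Both coefficients in Eq.~\eqref{eq:haar} are nonnegative, and the tail probability is controlled by (B1). It remains to control the point probability.

\begin{lemma}\label{lem:point}
Let $X$ be the number of successes in $n$ independent trials with mean $nx$. Let $k\leq n$, $l=n-k$ and $\delta=k-nx$. If
\begin{equation}\label{eq:ellipse}
\delta\geq1\qquad\text{and}\qquad\frac{\delta^2}k+\frac{(\delta-1)^2}{l+1}>1,
\end{equation}
then $P(X=k)\leq b_x(k)$.
\end{lemma}
\begin{proof}
By (B2), take a maximizer of $P(X=k)$ in which $n'$ parameters equal some $z\in(0,1)$ and the others equal $0$ or $1$. We may assume that the maximum is positive, so that $n'\geq1$. The event $X=k$ requires $k'\leq k$ successes and $l'=n'-k'\leq l$ failures among these $n'$ trials, where $k'-n'z=\delta$.

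Suppose that $n'<n$. Take one parameter equal to $0$ or $1$ and one equal to $z$, and replace both by their average. This keeps their sum and increases their product. The change in $P(X=k)$ therefore has the sign of
\begin{equation}
P(X'=j)-2P(X'=j-1)+P(X'=j-2),
\end{equation}
where $X'$ is binomial with parameters $n'-1$ and $z$. Here $j=k'$ if the first parameter is $0$, and $j=k'+1$ if it is $1$. This expression is a positive multiple of the second derivative of $z^j(1-z)^{n'+1-j}$, whose sign is that of
\begin{equation}
\big(j-(n'+1)z\big)^2-j(1-z)^2-(n'+1-j)z^2 .
\end{equation}
For $j=k'$, substituting $z=(k'-\delta)/n'$ turns this into
\begin{equation}
\frac{k'(l'+1)}{n'}\left(\frac{\delta^2}{k'}+\frac{(\delta-1)^2}{l'+1}-1\right)>0 .
\end{equation}
For $j=k'+1$ it is larger by $2\delta$. In both cases $P(X=k)$ increases, a contradiction. Hence $n'=n$.
\end{proof}

The condition of this lemma holds at the usual confidence levels.

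\begin{lemma}\label{lem:level}
If $x\geq1/2$, $k\leq n-1$ and $B_x(k)\leq1/20$, then Eq.~\eqref{eq:ellipse} holds.
\end{lemma}
\begin{proof}
We have $k\geq2$ because $B_x(1)\geq1/2$, and then $y=\delta-1>0$ by (B3). Zubkov and Serov~\cite{Zubkov13} showed that, for $nx<k<n$, the tail $B_x(k)$ is at least the probability that a standard normal variable exceeds $\sqrt{2R}$, where
\begin{equation}
R=k\log\frac{k}{nx}+l\log\frac{l}{n(1-x)}=\Big[k\log\frac k{k-\delta}-\delta\Big]+h(\delta),\qquad h(\delta)=\delta-l\log\Big(1+\frac\delta l\Big).
\end{equation}
Suppose that $\delta^2/k+y^2/(l+1)\leq1$. Since $\delta\leq k/2$, the square bracket is at most $(4\log2-2)\delta^2/k\leq0.78\,\big(1-y^2/(l+1)\big)$. Since $h''$ is decreasing,
\begin{equation}
h(\delta)\leq h(1)+\frac y{l+1}+\frac{ly^2}{2(l+1)^2},\qquad h(1)\leq1-\log2 .
\end{equation}
Adding these bounds and maximizing over $y$ gives
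\begin{equation}
R\leq0.78+(1-\log2)+\frac1{3.12+1.12\,l}<1.323 .
\end{equation}
Thus $\sqrt{2R}<1.63$ and $B_x(k)>1/20$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:qubit}
Let $\rho_1,\ldots,\rho_n$ be independent qubit states and $k\leq n$. If $B_\pb(k)\leq1/20$, and in particular if $K_\pb(k)\leq1/20$, then
\begin{equation}
P(L\geq k)\leq K_\pb(k),
\end{equation}
with equality for identical states.
\end{theorem}
\begin{proof}
We have $B_\pb(k)\leq K_\pb(k)$ by Eq.~\eqref{eq:LN}. For every $\psi$, the count $N_\psi$ has mean $nx$ with $x=\langle\psi|\rb|\psi\rangle\leq\pb$. We claim that $P(N_\psi=k)\leq b_x(k)$ and $P(N_\psi\geq k)\leq B_x(k)$.

For $k=n$, this is the arithmetic-geometric mean inequality. For $k<n$, Lemma~\ref{lem:level} gives Eq.~\eqref{eq:ellipse} at $\pb$, hence at every $x\leq\pb$. The claim then follows from Lemma~\ref{lem:point} and (B1). In both cases $k>n/2$, and the integrand of Eq.~\eqref{eq:haar} is at most its value for $\rb^{\otimes n}$.
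\end{proof}

\section{One-sided confidence intervals}

We now invert the two bounds. For $\alpha\in(0,1)$, define
\begin{align}
\hat p^G_\alpha(k)&=\max\Big\{p:\ \tfrac9{10}\leq p\leq\tfrac{k-2}n,\ G_p(k)\leq\alpha\Big\},\label{eq:pG}\\
\hat p^K_\alpha(k)&=\inf\Big\{p\in[\tfrac12,1]:\ K_p(k)>\alpha\Big\},
\end{align}
with $\hat p_\alpha^G(k)=0$ if the first set is empty. The second set always contains $p=1$.

\begin{corollary}\label{cor:CI}
For independent states, the condition $P(\pb\geq\hat p)\geq1-\alpha$ is satisfied by
\begin{itemize}
\item[(a)] $\hat p^G_\alpha(L)$, in any finite dimension and for any $\alpha\in(0,1)$;
\item[(b)] the statistic $\hat p^1$ of Eq.~\eqref{eq:simple}, set to $0$ below $9/10$, in any finite dimension and for $\alpha\leq1/4$;
\item[(c)] $\hat p^K_\alpha(L)$, for qubits and $\alpha\leq1/20$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) Let $k$ be the smallest integer with $\hat p^G_\alpha(k)>\pb$. If there is none, the bound never fails. Otherwise it can only fail when $L\geq k$, and Theorem~\ref{thm:main} with $p=\hat p_\alpha^G(k)$ gives $P(L\geq k)\leq\alpha$.

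(b) It suffices to show that $\hat p^1\leq\hat p^G_\alpha(L)$. Let $L=k$ and suppose that $p=\hat p^1\geq9/10$, so that $B_p(k-1)=\alpha\leq1/4$. Then $k\geq3$, and (B3) gives $p\leq(k-2)/n$. Moreover $G_p(k)\leq B_p(k-1)=\alpha$. Hence $p$ belongs to the set in Eq.~\eqref{eq:pG}.

(c) Let $k$ be the smallest integer with $\hat p^K_\alpha(k)>\pb$, if there is one. Then $K_\pb(k)\leq\alpha\leq1/20$, and Theorem~\ref{thm:qubit} gives $P(L\geq k)\leq\alpha$.
\end{proof}

Upper bounds on $\pb$ need no new argument. For the leading eigenvector $\psi$ of $\rb$, the count $N_\psi$ has average success probability $\pb$, and $L\geq N_\psi$. The increasing upper confidence bound of~\cite{Mattner15,BS22} thus remains valid when it is evaluated at $L$.

\section{Optimality}

Following Buehler~\cite{Buehler57}, we call a lower bound optimal if it is the largest valid one among the nondecreasing functions of the observed statistic.

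\begin{proposition}
For qubits and $\alpha\leq1/20$, the statistic $\hat p^K_\alpha(L)$ is the largest nondecreasing function of $L$ that satisfies Eq.~\eqref{eq:CI} for all product states.
\end{proposition}
\begin{proof}
It is valid by Corollary~\ref{cor:CI}, and nondecreasing because $K_p(k)$ is nonincreasing in $k$. Let $\hat p'$ be nondecreasing, with $\hat p'(k)>\hat p_\alpha^K(k)$ for some $k$. Then there is $p<\hat p'(k)$ with $K_p(k)>\alpha$. For identical qubits with largest eigenvalue $p$, the bound $\hat p'$ fails whenever $L\geq k$, which has probability larger than $\alpha$.
\end{proof}

In any dimension, the simple bound is close to what any measurement can achieve, even one designed with knowledge of the target. Fix $\psi$ and a state $\tau$ supported on $\psi^\perp$, and let $\rho(x)=x|\psi\rangle\langle\psi|+(1-x)\tau$.

\begin{proposition}
Let $\alpha\leq1/4$ and $9/10\leq x<p\leq1$. Let $k_x$ be the smallest integer with $B_x(k_x)\leq\alpha$. Let $\hat p'$ be computed from an arbitrary measurement and satisfy Eq.~\eqref{eq:CI} for $\rho(x)^{\otimes n}$. Then, for the source $\rho(p)^{\otimes n}$,
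\begin{equation}
P(\hat p'>x)\leq B_p(k_x-1),\qquad\text{whereas}\qquad P(\hat p^1\geq x)\geq B_p(k_x+1).
\end{equation}
\end{proposition}
\begin{proof}
The event $\hat p'>x$ is a test of level $\alpha$ for $\rho(x)^{\otimes n}$ against $\rho(p)^{\otimes n}$. These states commute, and their likelihood ratio is nondecreasing in $N_\psi$. By the Neyman-Pearson lemma, there is a most powerful test that rejects only when $N_\psi\geq k_x-1$. This gives the first inequality. The second one holds because $L\geq k_x+1$ implies $\hat p^1\geq x$, and $L\geq N_\psi$.
\end{proof}

Let us also comment on the hypotheses of the two theorems. The correction in Theorem~\ref{thm:main} can be written as $9\frac{k}{np}(1-p)\,b_p(k)$. By Eq.~\eqref{eq:K}, identical qubits already require the correction $\frac{1-p}{2p-1}b_p(k)$, up to a relative error that is exponentially small in $2k-n$. The order of our correction is thus the right one. The same formula shows that the bound $B_p(k-1)$ fails for fixed $p\in(1/2,2/3)$ when $n$ is large and $k-np$ is of order $\sqrt n$. The threshold $9/10$ has not been optimized, but it cannot be lowered below $2/3$.

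In Theorem~\ref{thm:qubit}, Hoeffding's condition $k\geq n\pb+1$ would not be enough. Take $np$ qubits in one pure state and the others in the orthogonal one. The symmetrized state is maximally mixed on a weight space, so that $P(L\geq k)=\binom nk/\binom n{np}$ for $k\geq np$. At $k=np+1$ this tends to $(1-p)/p$, whereas $K_p(k)$ tends to $1/2$. For $p\in(1/2,2/3)$ and large $n$, identical states are therefore not the worst case at this threshold.

We have not determined the exact worst case for $d\geq3$. It remains open whether it is given by $K_p(k)$ for $p\geq1/2$ and small tail probabilities.

\section{Illustrations}

Consider $n=100$ systems and $\alpha=0.05$. With a known target and $100$ successes, the optimal bound of~\cite{Mattner15,BS22} is $0.9705$. Suppose now that the target is unknown and that $L=100$ is observed. For qubits, the optimal bound is $\hat p^K\simeq0.9702$. Without any knowledge of the dimension, we obtain $\hat p^G\simeq0.9680$, while the simple formula gives $\hat p^1\simeq0.9534$.

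The measurement of $L$ involves only permutations of the systems. It can thus be specified without describing their internal degrees of freedom. A lower bound $\hat p$ then certifies that a single pure state, for instance a single photonic mode, has average fidelity at least $\hat p$ with the states emitted during the run. The source may drift arbitrarily, as long as the emissions are independent.

\appendix

\section{Facts from Schur-Weyl duality}\label{app}

We collect the standard facts used above, see e.g.~\cite{Goodman09}. The content of the box in row $a$ and column $c$ of a Young diagram is $c-a$. We write $\lambda\pm e_a$ for the diagram with one box added to or removed from row $a$.

\begin{itemize}
\item[(S1)] We have $(\mathbb{C}^d)^{\otimes n}=\bigoplus_\lambda V_\lambda\otimes S_\lambda$, where $\lambda$ ranges over the partitions of $n$ with at most $d$ rows. Here $V_\lambda$ and $S_\lambda$ are irreducible representations of $U(d)$ and of the symmetric group. Weak Schur sampling is the projective measurement of $\lambda$. The operators $E_{xy}$ act on the factors $V_\lambda$. The sum of all transpositions acts on $V_\lambda\otimes S_\lambda$ as the sum of the contents of $\lambda$.

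\item[(S2)] Under the group $U(d-1)$ of unitaries fixing $\psi$, the space $V_\lambda$ splits into inequivalent irreducible representations $V_{\lambda\mu}$. There is one for each $\mu$ that interlaces $\lambda$, meaning $\lambda_1\geq\mu_1\geq\lambda_2\geq\cdots\geq\mu_{d-1}\geq\lambda_d$. On $V_{\lambda\mu}$ we have $N_\psi=n-|\mu|\leq\lambda_1$, which is Eq.~\eqref{eq:LN}.

\item[(S3)] We have $V_\lambda\otimes\mathbb{C}^d=\bigoplus_aV_{\lambda+e_a}$ and $V_\lambda\otimes(\mathbb{C}^d)^*=\bigoplus_aV_{\lambda-e_a}$, where the sums run over the rows that give a nonincreasing sequence. The operator $\sum_{x,y}E_{xy}\otimes|y\rangle\langle x|$ is the sum of the transpositions involving the additional system. By (S1), it acts on $V_{\lambda+e_a}$ as the content $\lambda_a+1-a$ of the added box.

\item[(S4)] A centred circular complex Gaussian vector with covariance $\Sigma$ satisfies Wick's formula $\E\,(|\phi\rangle\langle\phi|)^{\otimes k}=k!\,\Sigma^{\otimes k}\Sym$. For any matrix $A$, the trace $\tr(A^{\otimes k}\Sym)$ is the complete homogeneous symmetric polynomial of degree $k$ in the eigenvalues of $A$.
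\end{itemize}

\end{document}
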